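# The Price of Unknown Noise in the Contextual Prophet Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the contextual linear Prophet Inequality of Liu et al. (2025). The reward of each of $n$ boxes is a linear function of a $d$-dimensional context plus noise from a fixed unknown distribution, and only opened boxes are observed. The known regret bounds over $T$ rounds are $\Omega(\sqrt T)$ and $\widetilde O(nd\sqrt T)$. We determine the minimax regret, up to logarithmic factors, when the boxes share one parameter and $d$ is fixed. It is
$$\min\{\sqrt{nT},\ n^{1/5}T^{3/5},\ T\}\ \text{ for adaptive contexts},\qquad \min\{\sqrt{nT},\ T^{2/3}\}\ \text{ for oblivious contexts}.$$
The lower bounds hold even when every expected reward is known. The $\widetilde O(\sqrt T)$ regret recently obtained without contexts therefore does not extend to this model. With known means and full information, the minimax regret is $\Theta(\sqrt T)$ for oblivious contexts, but $\widetilde\Theta(\min\{n^{1/4}\sqrt T,T\})$ for adaptive ones. Our analysis also disproves the conjecture of Liu et al. that learning $n$ noise distributions forces regret linear in $n$.

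## 1 Introduction

In the Prophet Inequality problem (Krengel and Sucheston, 1977), a learner sees $n$ independent rewards in a fixed order and must accept one of them on the spot. In the online version, the distributions are unknown and the game is repeated $T$ times. The learner observes only the boxes she opens, and competes with the optimal stopping rule. For fixed distributions, Gatmiry et al. (2024) proved an $\Omega(\sqrt T)$ regret lower bound. The upper bound has fallen from $\widetilde O(n\sqrt T)$ (Agarwal et al., 2024) to $\widetilde O(\sqrt{nT})$ (Liu et al., 2025), and recently to $\widetilde O(\sqrt T)$ (Wang, 2026). In that setting the number of boxes is almost free.

Liu et al. (2025) also introduced a contextual model, in which a context shifts the mean of each box in each round while its noise distribution stays fixed. They proved $\widetilde O(nd\sqrt T)$ regret for both the Prophet Inequality and Pandora's Box, and asked whether the dependence on $n$ can be improved. In their discussion of Pandora's Box, they conjectured that it cannot, even with a shared parameter, because there are $n$ noise distributions to learn.

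We determine what learning those distributions costs in the Prophet Inequality. Our contributions are listed below, and Appendix A discusses related work.

- **Lower bounds.** With $d=1$ and known means, adaptive contexts force regret $\Omega(\min\{\sqrt{nT},n^{1/5}T^{3/5},T\})$. The same construction gives the other lower bounds in Table 1. To our knowledge, no earlier lower bound for this problem grows with $n$.
- **Matching upper bounds.** For an unknown shared parameter, we give an efficient algorithm with regret $\widetilde O(n^{1/5}T^{3/5}+(dT)^{2/3})$ against adaptive contexts. Two simpler algorithms cover small $n$ and oblivious contexts.
- **The conjecture.** One of the simpler algorithms has regret $\widetilde O(d\sqrt{nT})$ for Pandora's Box as well. Hence the conjecture fails for both problems.

| | Oblivious contexts | Adaptive contexts |
|---|---|---|
| Semi-bandit feedback, shared parameter (known or unknown), fixed $d$ | $\min\{\sqrt{nT},\,T^{2/3}\}$ | $\min\{\sqrt{nT},\,n^{1/5}T^{3/5},\,T\}$ |
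| Full information, known means | $\sqrt T$ | $\min\{n^{1/4}\sqrt T,\,T\}$ |

*Table 1: Minimax regret up to logarithmic factors. The $\sqrt T$ entry is essentially due to Jin et al. (2024) and Gatmiry et al. (2024).*

**Technical Overview for the Lower Bound.** We split the boxes into $m$ blocks of about $k$ boxes, and the horizon into $m$ phases of $H$ rounds. In phase $j$, the learner must decide whether block $j$ is slightly better or slightly worse than a safe reward. If her earlier data do not help, this costs about $\sqrt H$.

**Technique 1: A Moving Stopper.** The contexts place a good deterministic reward just after block $j$ and make all later boxes poor. Each early look at the later blocks then costs a constant.

**Technique 2: Hiding the Answer from Old Data.** About $H$ early looks would suffice to evaluate any set of boxes fixed in advance. An adaptive adversary instead chooses the active boxes after seeing the data. It uses the learner's remaining uncertainty about individual boxes as a one-time pad, so that her data say nothing about the value of the chosen set. This works until she has taken about $kH$ looks. The regret is thus at least of order $\min\{kH,m\sqrt H\}$, and optimizing under $mk\approx n$ and $mH\approx T$ gives $n^{1/5}T^{3/5}$.

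**Techniques for the Upper Bound.** The learner draws a random heavy-tailed budget, and rejects rewards until their total excess over her thresholds exceeds it. This reduces regret to squared prediction error on the prefix she observes. She controls that error by small multiplicative corrections to empirical survival functions. The variance of a correction is bounded using the value of the stopping problem, so it depends only logarithmically on $n$.

## 2 Preliminaries

**Contextual Prophet Inequality.** Box $i\in[n]$ has an unknown zero-mean noise distribution $D_i$ on $[-\frac14,\frac14]$. All boxes share a parameter $\theta\in\mathbb R^d$ with $\|\theta\|_2\le1$. In round $t$, the learner first sees contexts $x_{t,1},\dots,x_{t,n}$ of norm at most $1$. The rewards are
$$v_{t,i}=\mu_{t,i}+\eta_{t,i},\qquad \mu_{t,i}=\theta^\top x_{t,i}\in[\tfrac14,\tfrac34],$$
with fresh independent noise $\eta_{t,i}\sim D_i$. She opens the boxes in order, using any randomized stopping rule, and accepts the reward of some box $\tau_t\le n$. Under *semi-bandit feedback*, our default, she sees only $v_{t,1},\dots,v_{t,\tau_t}$. Under *full information*, she sees the remaining rewards after stopping. *Known means* refers to the case where $\theta$ is given.

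**Contexts and Regret.** An instance consists of $\theta$, the $D_i$ and a rule for the contexts. An *oblivious* rule is a fixed sequence. An *adaptive* rule is a function of past contexts and observed rewards. As part of the instance, the rule may depend on $\theta$ and the $D_i$, but it never sees current or future noise. Let $\mathrm{OPT}_t$ be the expected reward of the optimal stopping rule for the distributions of round $t$, and define
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T(\mathrm{OPT}_t-v_{t,\tau_t}).$$
Every round has nonnegative conditional expected regret. The notation $\widetilde O$ hides factors polylogarithmic in $n$ and $T$.

We often use Wald's identity: if $\{\sigma\ge i\}$ is independent of $Y_i$ for each $i\in[n]$, then
$$\mathbb E\sum_{i\le\sigma}Y_i=\mathbb E\sum_{i\le\sigma}\mathbb E[Y_i].\tag{1}$$

**Confidence Intervals.** In round $t$, our algorithms add a set $\mathcal B_t$ of opened boxes to a ridge regression. Membership of a box is decided before its reward is seen. Put
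$$\Lambda_t=I+\sum_{s<t}\sum_{i\in\mathcal B_s}x_{s,i}x_{s,i}^\top,\qquad \hat\theta_t=\Lambda_t^{-1}\sum_{s<t}\sum_{i\in\mathcal B_s}x_{s,i}v_{s,i},$$
and $\beta=1+\sqrt{2\log T+d\log(1+nT)}$. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-1/T$ we have $\|\hat\theta_t-\theta\|_{\Lambda_t}\le\beta$ for all $t$.

Let $\mu^\pm_{t,i}$ be $\hat\theta_t^\top x_{t,i}\pm\beta\|x_{t,i}\|_{\Lambda_t^{-1}}$ clipped to $[\frac14,\frac34]$, and let $w_{t,i}=\mu^+_{t,i}-\mu^-_{t,i}$. In the analysis, whenever an interval misses $\mu_{t,i}$, we replace both endpoints by $\mu_{t,i}$. This alters the run with probability at most $1/T$, and the regret by at most $2$. We may therefore assume that $\mu^-_{t,i}\le\mu_{t,i}\le\mu^+_{t,i}$ always.

Let $\psi_t=\sum_{i\in\mathcal B_t}\|x_{t,i}\|^2_{\Lambda_t^{-1}}$. Since $\det\Lambda_{t+1}\ge(1+\psi_t)\det\Lambda_t$ and $\det\Lambda_{T+1}\le(1+nT)^d$,
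$$\sum_t\min\{1,\psi_t\}\le2d\log(1+nT).\tag{2}$$

## 3 $\Omega(n^{1/5}T^{3/5})$ Regret Lower Bound with Known Means

### 3.1 Construction and Main Result

Take $d=1$ and $\theta=1$, so that the contexts are the means. Fix positive integers $m,k,H$ with $6mk\le n$ and $mH\le T$, and set
$$p=\frac1{4k},\qquad \varepsilon=\frac1{\sqrt{32H}},\qquad p_\pm=p(1\pm\varepsilon),\qquad q_\pm=1-(1-p_\pm)^k.$$
Let $P_\pm$ put mass $p_\pm$ on each of $\frac18$ and $-\frac18$, and the rest on $0$. Bounding KL by $\chi^2$, the divergence between $P_+$ and $P_-$ in either direction is at most
$$2\cdot\frac{(2p\varepsilon)^2}{p/2}+\frac{(4p\varepsilon)^2}{1/4}\le32p\varepsilon^2=\frac1{4kH}=:\kappa.\tag{3}$$

**Boxes.** Box 1 is the *safe box*. It is followed by block 1, stopper 1, block 2, stopper 2, and so on up to stopper $m$. Any remaining boxes come last. A stopper is a single box, and a block consists of $2k$ pairs of boxes. Each pair $r$ has an independent uniform sign $s_r\in\{\pm1\}$. Its boxes are labelled $(r,u)$ for $u\in\{\pm1\}$, and box $(r,u)$ has noise $P_{us_r}$. Boxes outside the blocks have no noise.

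**Contexts.** The first $mH$ rounds form $m$ phases of length $H$, and later contexts are arbitrary. At the start of phase $j$, the adversary selects a set $\mathcal R$ of $k$ pairs from block $j$ and draws a fresh uniform sign $\omega$. For each $r\in\mathcal R$, it *activates* box $(r,u_r)$, where $u_r=\omega s_r$. Thus every active box has noise $P_\omega$. Throughout the phase:

- the safe box has mean $\frac12+\frac{q_++q_-}{16}$;
- the active boxes and stopper $j$ have mean $\frac12$;
- every other box has mean $\frac14$, and hence reward at most $\frac38$.

**Selecting the Pairs.** For a pair $r$ in block $j$, let $L_r(s)$ be the likelihood, under $s_r=s$, of the noise values observed from that pair before phase $j$. Mark the pair *hidden*, independently, with probability
$$\min\{1,\ L_r(-s_r)/L_r(s_r)\}.$$
The adaptive adversary lets $\mathcal R$ be the first $k$ hidden pairs, or the first $k$ pairs if fewer than $k$ are hidden. The oblivious adversary has $k=1$ and always selects the first pair. For it, the marks appear only in the analysis. A phase is *good* if all pairs in $\mathcal R$ are hidden.

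**Theorem 3.1.** *There is a universal $c>0$ such that for all $n\ge24$, all $T\ge1$ and every learner, each of the following bounds holds on some instance with $d=1$ and known means.*

1. *With semi-bandit feedback and adaptive contexts, $\mathrm{Reg}_T\ge c\min\{\sqrt{nT},\,n^{1/5}T^{3/5},\,T\}$.*
2. *With semi-bandit feedback and oblivious contexts, $\mathrm{Reg}_T\ge c\min\{\sqrt{nT},\,T^{2/3}\}$.*
3. *With full information and adaptive contexts, $\mathrm{Reg}_T\ge c\min\{n^{1/4}\sqrt T,\,T\}$.*

These instances also belong to the more general model of Liu et al. (2025), where each box has its own parameter.

### 3.2 Analysis

We bound the regret averaged over the signs and the adversary's coins. Some fixed choice of them then gives an instance with at least that regret.

**Lemma 3.2 (One-time pad).** *Conditioned on being good, a phase has expected regret at least $\sqrt H/1500$, under either feedback model.*

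*Proof.* Consider phase $j$. Condition on the learner's random seed and the signs of all other blocks. Earlier contexts are generated from the history, the signs of earlier blocks and independent coins. As a function of the signs of block $j$, the probability of the history before phase $j$ is therefore proportional to $\prod_rL_r(s_r)$.

Now multiply by the probability of the marks. The result is still a product over pairs, and a hidden pair contributes
$$L_r(s_r)\min\{1,L_r(-s_r)/L_r(s_r)\}=\min\{L_r(1),L_r(-1)\},$$
which does not depend on $s_r$. Given the history and the marks, the signs are thus independent, and the hidden ones are uniform.

Suppose the phase is good, and condition also on the signs outside $\mathcal R$. The vector $(s_r)_{r\in\mathcal R}$ is uniform and independent of $\omega$. Hence $(u_r)_{r\in\mathcal R}=\omega\cdot(s_r)_{r\in\mathcal R}$ is independent of $\omega$, and we may condition on it too. The contexts of the phase are now fixed, $\omega$ is still uniform, and $\omega$ determines all noise distributions.

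Flipping $\omega$ changes the distributions of $2k$ boxes. By (3), the two laws of all rewards in the phase, observed or not, have divergence at most $2kH\kappa=\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

After rejecting the safe box, the best rule takes the first reward equal to $\frac58$, or stopper $j$ if there is none. Its value is $\frac12+\frac{q_\omega}8$. It is therefore optimal to reject the safe box exactly when $\omega=+1$. The wrong decision costs at least
$$\frac{q_+-q_-}{16}\ge\frac{k(p_+-p_-)(1-p_+)^{k-1}}{16}\ge\frac{\varepsilon(1-kp_+)}{32}\ge\frac{\varepsilon}{64}$$
in expectation. By the total variation bound, the decision in each round is wrong with probability at least $\frac14$. The phase costs at least $H\varepsilon/256\ge\sqrt H/1500$. ∎

Let $N=kH/4$. Let $K_j$ be the number of rounds before phase $j$ in which some reward of block $j$ is observed.

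**Lemma 3.3.** *For either adversary, phase $j$ is good with probability at least $\frac12-\mathbb P(K_j>N)$.*

*Proof.* Fix all signs and a pair $r$ in block $j$. Consider the history before phase $j$, cut off just before block $j$ would be observed in a $(\lfloor N\rfloor+1)$-th round. Let $\nu$ be its law, and let $\nu'$ be its law with $s_r$ flipped.

This history contains at most $2N$ draws from pair $r$. The chain rule gives $\mathrm{KL}(\nu\|\nu')\le2N\kappa=\frac18$, so $\mathrm{TV}(\nu,\nu')\le\frac14$. When $K_j\le N$, nothing is cut off and $d\nu'/d\nu=L_r(-s_r)/L_r(s_r)$. Hence
$$\mathbb P(r\text{ is not hidden},\ K_j\le N)\le\mathbb E_\nu\Big(1-\frac{d\nu'}{d\nu}\Big)_+=\mathrm{TV}(\nu,\nu')\le\frac14.$$
This proves the claim for the oblivious adversary. For the adaptive one, a phase that is not good has more than $k$ of its $2k$ pairs not hidden. By Markov's inequality, this occurs together with $K_j\le N$ with probability at most $\frac12$. ∎

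*Proof of Theorem 3.1.* Consider semi-bandit feedback. Let $K$ count the rounds, over all phases, in which the learner rejects the current stopper. In such a round she receives at most $\frac38$, whereas accepting the stopper would have given $\frac12$. Hence $\mathrm{Reg}_T\ge\mathbb E[K]/8$. Also $K_j\le K$, because block $j$ lies behind all earlier stoppers.

If $\mathbb P(K>N)\ge\frac14$, then $\mathrm{Reg}_T\ge N/32$. Otherwise, Lemma 3.3 shows that every phase is good with probability at least $\frac14$. With Lemma 3.2, we obtain
$$\mathrm{Reg}_T\ge\min\Big\{\frac{kH}{128},\ \frac{m\sqrt H}{6000}\Big\}.\tag{4}$$
Put $n'=\lfloor n/6\rfloor$. In each part we take $H=\lfloor T/m\rfloor$, so that $m\sqrt H\ge\sqrt{mT/2}$.

1. Take $m=\lfloor\min\{n',(n')^{2/5}T^{1/5},T\}\rfloor$ and $k=\lfloor n'/m\rfloor$. Since $m^{5/2}\le n'\sqrt T$, we have $kH\ge n'T/(4m^2)\ge\sqrt{mT}/4$. Apply (4).
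2. Take $m=\lfloor\min\{n',T^{1/3}\}\rfloor$ and $k=1$. Then $kH\ge T/(2m)\ge\sqrt{mT}/2$. Apply (4).
3. Take $m=\lfloor\min\{\sqrt{n/24},T\}\rfloor$ and $k=4m$. Then $K_j\le mH=N$ even with full information. Lemmas 3.2 and 3.3 give $\mathrm{Reg}_T\ge m\sqrt H/3000$.

In each case $\mathrm{Reg}_T=\Omega(\sqrt{mT})$, which is the stated bound. ∎

## 4 $\widetilde O(n^{1/5}T^{3/5})$ Regret Bound for a Shared Parameter

### 4.1 Algorithm and Main Result

Let $\ell=1+\lceil\log_2n\rceil$. The algorithm takes an accuracy $0<h\le1/(4\ell)$ and a sample size $N$.

**Three Kinds of Rounds.** Round $t$ is a *calibration round* if $4\beta^2\sum_{i\le n}\|x_{t,i}\|^2_{\Lambda_t^{-1}}>h^2$. We set $\mathcal B_t=[n]$ in these rounds and $\mathcal B_t=\emptyset$ otherwise. By (2), there are $\widetilde O(d^2/h^2)$ calibration rounds. Every other round satisfies
$$\textstyle\sum_iw_{t,i}^2\le h^2.\tag{5}$$
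The first $N$ other rounds are *sampling rounds*, and the rest are *main rounds*.

**Dithering.** To each observed reward, the learner adds an independent copy of $\xi=h\min\{\Gamma,\ell\}$, where $\Gamma$ is an integer with $\mathbb P(\Gamma\ge a)=2^{-a}$ for $a=0,1,\dots$. Write $X_{t,i}=v_{t,i}+\xi_{t,i}\in[0,2]$. Checking the cases $y<0$, $0\le y<(\ell-1)h$ and $y\ge(\ell-1)h$ shows that
$$\mathbb P(\xi>y)\le2\,\mathbb P(\xi>y+h)+2^{-\ell}\qquad\text{for all }y\in\mathbb R.\tag{6}$$
This will prevent many small errors in the means from accumulating.

**Dyadic Intervals.** For $a=0,\dots,\ell-1$, partition $[n]$ into consecutive intervals of length $2^a$, the last possibly shorter. Let $\mathcal I$ be the multiset of all these intervals. Each box lies in $\ell$ of them, and each prefix of $[n]$ is a disjoint union of at most $\ell$ of them.

**Algorithm 1 (Budgeted stopping).** In calibration and sampling rounds, open all boxes. After the sampling rounds, set for each $i\in[n]$ and $z\in[-1,2]$
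$$\hat S_i(z)=\min\Big\{1,\ \frac{1+\#\{\text{sampling rounds }s:\ X_{s,i}-\mu^+_{s,i}>z\}}N\Big\}.$$
In each main round $t$, do the following.

1. Set $V_{n+1}=0$. For $i=n,\dots,1$, let
$$J_i=[V_{i+1}-\mu^-_{t,i},\ 2-\mu^-_{t,i}],\qquad \hat g_i=\int_{J_i}\hat S_i(z)\,dz,\qquad V_i=V_{i+1}+\hat g_i.$$
2. Draw a budget $B\in[0,2]$ with $\mathbb P(B\ge a)=h/(h+a)$ for $a\in[0,2]$.
3. Let $Y_i=(X_{t,i}-V_{i+1})_+$. Stop at the first box $\tau$ with $Y_1+\dots+Y_\tau>B$, or at $\tau=n$ if there is none.
4. For each $i$, compute
$$G_i=\sum_{I\in\mathcal I:\,i\in I}\ \sum_{j\in I:\,i\le j\le\tau}(\hat g_j-Y_j),$$
and update $\hat S_i(z)\leftarrow\min\{1,\hat S_i(z)e^{-h^2G_i}\}$ for $z\in J_i$.

The functions $\hat S_i$ need not remain monotone. They are piecewise constant with $O(T)$ pieces, so the algorithm uses polynomially many arithmetic operations.

**Theorem 4.1.** *For an unknown shared parameter and adaptive contexts, let $h=\max\{(n/T^2)^{1/5},(d^2/T)^{1/3}\}$ and $N=\lceil hT\rceil$. Run Algorithm 1 if $h\le1/(4\ell)$, and any policy otherwise. Then*
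$$\mathrm{Reg}_T=\widetilde O\big(n^{1/5}T^{3/5}+(dT)^{2/3}\big).$$

The remaining regimes need only adaptations of known methods, which we prove in Appendix B.

**Theorem 4.2.** *For an unknown shared parameter:*

1. *Regret $\widetilde O(d\sqrt{nT})$ is achievable against adaptive contexts, for both the Prophet Inequality and Pandora's Box.*
2. *Regret $\widetilde O((dT)^{2/3})$ is achievable against oblivious contexts for the Prophet Inequality.*

If $n\le T^{1/3}$, then $\sqrt{nT}\le n^{1/5}T^{3/5}$. If $n\ge T^{1/3}$, then $T^{2/3}\le n^{1/5}T^{3/5}$. Theorems 3.1, 4.1 and 4.2 therefore give the first row of Table 1.

### 4.2 Analysis

In Lemmas 4.3 and 4.4, we fix a main round $t$ and condition on the past and the current contexts. Since $0<\hat S_i\le1$, induction gives $V_i\in[0,2]$. In particular,
$$\textstyle\sum_i\hat g_i=V_1\le2.\tag{7}$$
Define
$$\delta_i=\hat g_i-\mathbb E[Y_i],\qquad \Delta_j=\sum_{i\le j}\delta_i,\qquad W=\max_{j\le\tau}|\Delta_j|,\qquad A_j=\sum_{i<j}Y_i.$$
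The $\delta_i$ are constants, and $W$ is random only through $\tau$. Note that $\{\tau\ge j\}=\{A_j\le B\}$ for $j\le n$, and $\mathbb E[B]=h\log(1+2/h)$.

**Lemma 4.3 (Regret and observed error).** $\mathrm{OPT}_t-\mathbb E[v_{t,\tau}]\le\widetilde O(h)+\mathbb E[W^2]/h$.

*Proof.* Let
$$M_j=V_{j+1}+A_j+Y_j=V_1-\sum_{i\le j}(\hat g_i-Y_i).$$
By (1), every stopping index $\sigma$ satisfies $\mathbb E[M_\sigma]=V_1-\mathbb E[\Delta_\sigma]$.

Either $Y_\tau>0$ or $\tau=n$, and in both cases $X_{t,\tau}=V_{\tau+1}+Y_\tau=M_\tau-A_\tau$. Since $A_\tau\le B$ and $\xi\le h\ell$,
$$\mathbb E[v_{t,\tau}]\ge V_1-\mathbb E[W]-\mathbb E[B]-h\ell\ge V_1-\frac{\mathbb E[W^2]}{2h}-\widetilde O(h).\tag{8}$$

Let $\tau^*$ be the optimal stopping rule. Let $\rho$ be the box where step 3 would stop with budget $2$, and let $\sigma=\min\{\tau^*,\rho\}$. Then $A_\sigma\le2$. We claim that
$$v_{t,\tau^*}\le M_\sigma-A_\sigma/2.$$
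If $\sigma=\tau^*$, then $v_{t,\tau^*}\le V_{\sigma+1}+Y_\sigma=M_\sigma-A_\sigma$. Otherwise $\sigma=\rho<n$, so $M_\sigma\ge A_\sigma+Y_\sigma>2$, and the right-hand side of the claim exceeds $1$.

Taking expectations and applying the AM–GM inequality,
$$\mathrm{OPT}_t\le V_1+\mathbb E\Big[-\Delta_\sigma-\frac{A_\sigma}2\Big]\le V_1+\frac h2+\mathbb E\Big[\frac{\Delta_\sigma^2}{2(h+A_\sigma)}\Big].$$
The rewards and dithers determine $\sigma$ and $A_\sigma$, and they are independent of $B$. Given them, $\tau\ge\sigma$ has probability exactly $h/(h+A_\sigma)$. The last expectation therefore equals
$$\frac1{2h}\mathbb E\big[\Delta_\sigma^2\,\mathbf 1\{\tau\ge\sigma\}\big]\le\frac{\mathbb E[W^2]}{2h}.$$
Combining this with (8) proves the lemma. ∎

**The Potential.** Let $S_i(z)=\mathbb P(\eta+\xi>z)$ for $\eta\sim D_i$. Summing over the sampling rounds $s$, define
$$\bar S_i(z)=\frac1N\sum_sS_i(z+\mu^+_{s,i}-\mu_{s,i}).$$
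This function takes values in $[0,1]$ and is fixed once sampling ends. With $\mathrm{kl}(a\|b)=a\log(a/b)-a+b\ge0$, let
$$\Phi=\sum_i\int_{-1}^2\mathrm{kl}\big(\bar S_i(z)\,\|\,\hat S_i(z)\big)\,dz.$$
Because $\mathrm{kl}(a\|\cdot)$ is increasing on $[a,\infty)$, clipping $\hat S_i$ at $1$ never increases $\Phi$.

**Lemma 4.4 (Potential drop).** *Let $\Phi'$ be the potential after the update. Then*
$$\mathbb E[\Phi'-\Phi]\le-\frac{h^2}{4\ell}\mathbb E[W^2]+\widetilde O(h^4).$$

*Proof.* We have $\sum_{j\le\tau}Y_j\le B+2\le4$. Together with (7), this gives $|G_i|\le4\ell$, and so $h^2|G_i|\le1$. For $|x|\le1$,
$$\mathrm{kl}(a\|be^{-x})-\mathrm{kl}(a\|b)=ax+b(e^{-x}-1)\le-x(b-a)+bx^2.$$
Let $b_i=\mathbb E[Y_i]-\int_{J_i}\bar S_i$, so that $\int_{J_i}(\hat S_i-\bar S_i)=\delta_i+b_i$. Integrating over $J_i$, summing over $i$ and using (7),
$$\Phi'-\Phi\le-h^2\sum_iG_i(\delta_i+b_i)+32\ell^2h^4.\tag{9}$$

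*Bounding the bias.* For a sampling round $s$, let $e_{s,i}=(\mu^+_{s,i}-\mu_{s,i})+(\mu_{t,i}-\mu^-_{t,i})\ge0$. Let $e_i$ be its average over $s$. By (5), $\|e\|_2\le2h$. A change of variables gives
$$\int_{J_i}\bar S_i=\frac1N\sum_s\int_{V_{i+1}}^2\mathbb P(X_{t,i}-e_{s,i}>y)\,dy=\frac1N\sum_s\mathbb E(Y_i-e_{s,i})_+.$$
Hence $0\le b_i\le e_i\pi_i$, where $\pi_i=\mathbb P(Y_i>0)$.

By (6), $\pi_i\le2\,\mathbb P(Y_i>h)+2^{-\ell}$. At most $1+B/h$ opened boxes have $Y_i>h$, so (1) yields $\mathbb E\sum_{i\le\tau}\pi_i\le3+2\,\mathbb E[B]/h$. For $U=\sum_{i\le\tau}b_i$, the Cauchy–Schwarz inequality now gives
$$\mathbb E[U^2]\le4h^2\,\mathbb E\sum_{i\le\tau}\pi_i=\widetilde O(h^2).\tag{10}$$

*Bounding the drift.* Since $\{j\le\tau\}$ is independent of $Y_j$,
$$\mathbb E\sum_iG_i(\delta_i+b_i)=\mathbb E\sum_{I\in\mathcal I}\ \sum_{\substack{i,j\in I\cap[\tau]\\ i\le j}}(\delta_i\delta_j+b_i\delta_j).$$
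The terms $\delta_i\delta_j$ sum to at least
$$\frac12\sum_{I\in\mathcal I}\Big(\sum_{i\in I\cap[\tau]}\delta_i\Big)^2\ge\frac{W^2}{2\ell}.$$
For the last inequality, split the prefix attaining $W$ into at most $\ell$ dyadic intervals and apply Cauchy–Schwarz.

For fixed $I$ and $i$, the inner sum of the $\delta_j$ is a difference of two prefix sums within $[\tau]$, so its absolute value is at most $2W$. The terms $b_i\delta_j$ therefore sum to at least
$$-2\ell WU\ge-\frac{W^2}{4\ell}-4\ell^3U^2.$$
Substituting these two bounds and (10) into (9) proves the lemma. ∎

**Lemma 4.5 (Initial potential).** *The potential $\Phi_0$ at the end of sampling satisfies $\mathbb E[\Phi_0]=\widetilde O(n/N)$.*

*Proof.* Fix $i$ and $z$. Let $c_t$ indicate that $t$ is a sampling round and $X_{t,i}-\mu^+_{t,i}>z$. Let $a_t$ be its conditional mean given the past and the contexts of round $t$. Put $C_t=1+\sum_{s\le t}c_s$ and $\alpha_t=1+\sum_{s\le t}a_s$. Since $\alpha_t$ is predictable and nondecreasing,
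$$\mathbb E\frac{(C_t-\alpha_t)^2}{\alpha_t}\le\mathbb E\frac{(C_{t-1}-\alpha_{t-1})^2}{\alpha_{t-1}}+\mathbb E\frac{a_t}{\alpha_t}.$$
The final values $C$ and $\alpha$ lie in $[1,N+1]$, and $\sum_ta_t/\alpha_t\le\log\alpha$. Thus $\mathbb E[(C-\alpha)^2/\alpha]\le\log(N+1)$.

If $C\ge\alpha/2$, then $\mathrm{kl}(\alpha\|C)\le(\alpha-C)^2/C\le2(\alpha-C)^2/\alpha$. If $C<\alpha/2$, then
$$\mathrm{kl}(\alpha\|C)\le\alpha\log(N+1)\le4\log(N+1)\frac{(\alpha-C)^2}\alpha.$$
Directly from the definition, $\mathrm{kl}(\alpha-1\|C)\le\mathrm{kl}(\alpha\|C)+1+\log C$. Hence $\mathbb E[\mathrm{kl}(\alpha-1\|C)]=\widetilde O(1)$.

Finally, $\bar S_i(z)=(\alpha-1)/N$ and $\hat S_i(z)=\min\{1,C/N\}$. The integrand of $\Phi_0$ is thus at most $\mathrm{kl}(\alpha-1\|C)/N$. Integrate over $z$ and sum over $i$. ∎

*Proof of Theorem 4.1.* If $h>1/(4\ell)$, then $\mathrm{Reg}_T\le T\le4\ell hT$, as required. Otherwise, by Lemmas 4.3 and 4.4, a main round costs at most $\widetilde O(h)+4\ell h^{-3}\,\mathbb E[\Phi-\Phi']$. The potential is nonnegative and, after sampling, changes only in main rounds. By Lemma 4.5, the main rounds together cost
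$$\widetilde O\Big(hT+\frac n{Nh^3}\Big).\tag{11}$$
Every other round costs at most $1$. With the stated $h$ and $N$,
$$\mathrm{Reg}_T=\widetilde O\Big(\frac{d^2}{h^2}+hT+\frac n{h^4T}\Big)=\widetilde O(hT).\qquad∎$$

**Corollary 4.6.** *With full information and known means, regret $\widetilde O(n^{1/4}\sqrt T)$ is achievable against adaptive contexts.*

*Proof.* Set $\mu^\pm=\mu$ and omit calibration. For $N=1,2,4,\dots$, run a new copy of Algorithm 1 in rounds $N+1,\dots,2N$, with $h=n^{1/4}N^{-1/2}$. The first $N$ rounds were fully observed, so with fresh dithers they serve as its sampling rounds. By (11), the copy costs
$$\widetilde O\big(hN+n/(Nh^3)\big)=\widetilde O(n^{1/4}\sqrt N).$$
If $h>1/(4\ell)$, any policy meets this bound. Sum over $N$. ∎

## 5 Conclusion and Future Work

For a shared parameter in fixed dimension, we determined the regret of the contextual Prophet Inequality up to logarithmic factors. Unknown noise has a polynomial cost in $n$, though a smaller one than conjectured. Under semi-bandit feedback, adaptive contexts become harder than oblivious ones once $n$ exceeds $T^{1/3}$, and they force linear regret at $n=T^2$. We leave two questions open.

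1. **Dependence on the dimension.** Our lower bounds use $d=1$, and we do not claim that our upper bounds are optimal in $d$. What is the joint rate in $n$, $d$ and $T$ for a shared parameter?
2. **Fixed thresholds.** The acceptance level of Algorithm 1 depends on rewards rejected earlier in the round. Can the same rate be attained with thresholds chosen before each round?

## Appendix A: Related Work

**Learning to Stop.** The closest work is Liu et al. (2025). We take from it the model, the debiasing of samples by confidence bounds, and the Bernstein and Cauchy–Schwarz argument of Appendix B.1. Jin et al. (2024) proved a sample complexity independent of $n$ by controlling prefix sums of Bellman residuals with a backward martingale. Our $\Delta_j$ are such sums, and Appendix B.2 adapts their proof.

For fixed distributions, Wang (2026) exploits the nesting of observed prefixes, and weights exploratory policies inversely to their estimated loss. Zhuo and Nagarajan (2026) obtain $\widetilde O(\sqrt{nT})$ regret for general strongly monotone problems. Atsidakou et al. (2024) and Belloni et al. (2026) study other contextual models of Pandora's Box. Kim and Perchet (2026) study competitive ratios in a single run with a shared linear parameter.

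**Lower Bound Techniques.** Jin (2026) separates adaptive from oblivious action sets in linear bandits. He correlates a hidden action with the learner's posterior error, in such a way that the action set does not reveal which one it is. Technique 2 follows the same principle. His unknown is a high-dimensional linear parameter, whereas our means are known and our hiding is a maximal coupling of discrete noise laws.

Adaptive queries are also known to defeat a fixed sample in adaptive data analysis (Hardt and Ullman, 2014). Boxes with rare high rewards appear in the lower bounds of Guo et al. (2021) and Jin et al. (2024). Paying for observations is the usual source of $T^{2/3}$ regret in partial monitoring (Cesa-Bianchi et al., 2006).

**Upper Bound Techniques.** The random budget is a stopping-rule analogue of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). The update and its potential are those of unnormalized exponentiated gradient (Kivinen and Warmuth, 1997). Calibration rounds follow the approach of Li et al. (2008).

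## Appendix B: Omitted Details of the Remaining Upper Bounds

### B.1 Proof of the $\widetilde O(d\sqrt{nT})$ Regret Bound

In Pandora's Box, box $i$ has a known cost $c_i\in[0,1]$. The learner opens at least one box, in any order, and earns the largest observed reward minus the costs paid. Weitzman (1979) showed that the following rule is optimal when $\mathbb E(v_{t,i}-y_i)_+=c_i$ for all $i$. Open boxes in decreasing order of $y_i$, and stop once the best observed reward reaches the next threshold.

If $n>T$, opening one box per round has regret $O(T)=O(\sqrt{nT})$ in either problem. So assume $n\le T$. Open all boxes in round 1, and let $\mathcal B_t$ be the set of boxes opened in round $t$. The first round and any event of probability $O(1/T)$ contribute $O(n)$ regret.

**Optimistic Estimates.** Fix a round $t\ge2$ and a box $i$ that was opened in $m_{t,i}$ earlier rounds $s$. For $y\in[-1,1]$, define
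$$g_i(y)=\mathbb E(v_{t,i}-y)_+,\qquad f_i(y)=\frac1{m_{t,i}}\sum_s(\mu_{t,i}+\eta_{s,i}-y)_+,$$
$$\tilde f_i(y)=\frac1{m_{t,i}}\sum_s(\mu^+_{t,i}+v_{s,i}-\mu^-_{s,i}-y)_+.$$
Then $f_i\le\tilde f_i\le f_i+e_{t,i}$, where $e_{t,i}=w_{t,i}+m_{t,i}^{-1}\sum_sw_{s,i}$.

The successive noise values observed from a box are i.i.d. For $z\in[-2,1]$, the variable $(\eta-z)_+$ lies in $[0,3]$, so its variance is at most three times its mean. Apply Bernstein's inequality with a union bound over boxes, sample sizes and a grid of $z$ with spacing $1/T$. Both $f_i$ and $g_i$ are 1-Lipschitz, so the resulting bound extends off the grid. Since $|\sqrt f-\sqrt g|\le\min\{|f-g|/\sqrt g,\sqrt{|f-g|}\}$, there is $L=O(\log(2nT))$ such that, with probability at least $1-1/T$,
$$\big|\sqrt{f_i(y)}-\sqrt{g_i(y)}\big|\le\sqrt{L/m_{t,i}}\qquad\text{for all }t,i,y.$$
The learner uses $\hat g_i=\big(\tilde f_i^{1/2}+\sqrt{L/m_{t,i}}\big)^2$. On this event,
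$$0\le\hat g_i(y)-g_i(y)\le O\Big(\sqrt{\frac{L\,g_i(y)}{m_{t,i}}}+\frac L{m_{t,i}}+e_{t,i}\Big).\tag{12}$$
As in Section 2, we may assume that (12) always holds, by replacing $\hat g_i$ with $g_i$ in the analysis when it fails.

**Regret in One Round.** Let $Q_{t,i}$ be the conditional probability of opening box $i$. In both problems we choose thresholds $y_i$ for which the regret of the round is at most
$$\sum_iQ_{t,i}\big(\hat g_i(y_i)-g_i(y_i)\big).\tag{13}$$

- *Prophet Inequality.* Set $V_{n+1}=0$, $y_i=V_{i+1}$ and $V_i=\min\{1,y_i+\hat g_i(y_i)\}$. Stop at the first $v_{t,i}>y_i$, or at box $n$. Since $y+g_i(y)$ is nondecreasing, backward induction gives $V_1\ge\mathrm{OPT}_t$. Also $v_{t,\tau}=V_1-\sum_{i\le\tau}\big(V_i-V_{i+1}-(v_{t,i}-y_i)_+\big)$. Now (1) gives (13).
- *Pandora's Box.* Let $y_i$ be the largest $y\in[-1,1]$ with $\hat g_i(y)\ge c_i$, which exists because $\hat g_i$ is continuous and $\hat g_i(-1)\ge1$. Run Weitzman's rule with these thresholds. Put $c'_i=g_i(y_i)$. Then $c'_i\le c_i$, since either $\hat g_i(y_i)=c_i$, or $y_i=1$ and $c'_i=0$. The rule is optimal for the smaller costs $c'$. Its regret under the true costs is thus at most $\sum_iQ_{t,i}(c_i-c'_i)$, which gives (13).

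In both problems, a reward above its threshold ends the round. Hence $\sum_iQ_{t,i}\,g_i(y_i)\le2$. By (12) and Cauchy–Schwarz, (13) is
$$O\Bigg(\sqrt{L\sum_i\frac{Q_{t,i}}{m_{t,i}}}+L\sum_i\frac{Q_{t,i}}{m_{t,i}}+\sum_iQ_{t,i}\,e_{t,i}\Bigg).$$

**Summing over Rounds.** We have $\mathbb E\sum_{t,i}Q_{t,i}/m_{t,i}\le n(1+\log T)$, so the first two terms total $\widetilde O(\sqrt{nT}+n)$. For the third, exchanging the order of summation gives
$$\sum_{t\ge2}\sum_{i\in\mathcal B_t}e_{t,i}\le(2+\log T)\sum_t\sum_{i\in\mathcal B_t}w_{t,i}.$$
The sum $\sum_{i\in\mathcal B_t}w_{t,i}$ is at most $\min\{n,2\beta\sqrt{n\psi_t}\}$. By (2), the rounds with $\psi_t>1$ contribute $\widetilde O(nd)$. By (2) and Cauchy–Schwarz, the other rounds contribute $\widetilde O(d\sqrt{nT})$. Since $n\le T$, the total regret is $\widetilde O(d\sqrt{nT})$. ∎

### B.2 Proof of the $\widetilde O((dT)^{2/3})$ Regret Bound for Oblivious Contexts

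Assume $d^2\le T$, since otherwise the bound is trivial. Use the three kinds of rounds from Section 4.1, without dithering, with $h=(d^2/T)^{1/3}$ and $N=\lceil T^{2/3}\rceil$. Open all boxes in calibration and sampling rounds.

The kind of each round depends only on the contexts, so it is deterministic. Condition on the rewards of all calibration rounds. The $\mu^\pm_{t,i}$ are then constants, and the noise in all other rounds keeps its law.

In a main round $t$, form for each sampling round $s$
$$Z_{s,i}=v_{s,i}-\mu^+_{s,i}+\mu^-_{t,i}=\mu_{t,i}+\eta_{s,i}-e_{s,i},$$
where the $e_{s,i}\in[0,2h]$ are constants. Set
$$V_{n+1}=0,\qquad \hat g_i=\frac1N\sum_s(Z_{s,i}-V_{i+1})_+,\qquad V_i=V_{i+1}+\hat g_i\le1.$$
Stop at the first $v_{t,i}>V_{i+1}$, or at box $n$.

Let $\bar g_i$ be the conditional mean of $\hat g_i$ given the samples of boxes $i+1,\dots,n$, and let $\zeta_i=\hat g_i-\bar g_i$. Read backward, the $\zeta_i$ are martingale differences. Each $\hat g_i$ averages $N$ conditionally independent variables in $[0,1]$, so
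$$\sum_i\mathbb E[\zeta_i^2]\le\frac1N\,\mathbb E\sum_i\hat g_i\le\frac1N.$$
A prefix sum is a difference of two suffix sums. Doob's $L^2$ inequality therefore shows that $W=\max_{j\le n}|\sum_{i\le j}\zeta_i|$ satisfies $\mathbb E[W]\le4/\sqrt N$.

Now condition on the samples. Let $\bar v_i=v_{t,i}-e_{s_i,i}$, where the $s_i$ are independent uniform sampling rounds. Then $\mathbb E(\bar v_i-V_{i+1})_+=\bar g_i$. For the optimal rule $\tau^*$ and the learner's rule $\tau$,
$$v_{t,\tau^*}\le2h+V_1-\sum_{i\le\tau^*}\big(\hat g_i-(\bar v_i-V_{i+1})_+\big),$$
$$v_{t,\tau}\ge V_1-\sum_{i\le\tau}\big(\hat g_i-(\bar v_i-V_{i+1})_+\big).$$
By (1), the round costs at most $2h+2W$. In total,
$$\mathrm{Reg}_T\le\widetilde O(d^2/h^2)+N+T\big(2h+8/\sqrt N\big)=\widetilde O\big((dT)^{2/3}\big).\qquad∎$$

With full information and known means, the same argument applies in round $t\ge2$ with $h=0$ and $N=t-1$, and gives $O(\sqrt T)$ regret. Lemma 3.2 with $m=k=1$ and $H=T$ gives the matching lower bound, since the first phase is always good. This completes Table 1.
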